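# THE PRICE OF CUTTING AT REVERSE-FEASIBLE POINTS IN CANONICAL DC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toan's modification of Tuy's algorithm linearizes the convex constraint only at points of the current polytope that satisfy the reverse convex constraint. We determine how good a method with this property can be. Fix the dimension $n\ge3$, a Lipschitz constant and a Slater margin for the convex constraint, and a bound on the diameter of the initial polytope. Suppose that $m$ well-chosen cuts certify $\varepsilon$-optimality, where $1\le m\le\varepsilon^{-(n-1)/2}$. Then the best deterministic method of this kind makes $\Theta(m^{1/(n-1)}\varepsilon^{-(n-2)/2})$ cuts in the worst case. If the initial polytope may have $m+2n$ facets, the lower bound holds for every choice of points. Toan's own rule can make $\Omega(\varepsilon^{-(n-1)/2})$ cuts when none is needed.

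**Keywords.** Canonical DC programming. Outer approximation. Lower bound. Certificate size. Macbeath region.

## 1. INTRODUCTION

We consider the canonical DC problem

$$\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad h(x)\le0,\quad g(x)\le0, \tag{1}$$

where $h$ is convex and $g$ is concave on $\mathbb R^n$, and $D=\{h\le0\}$ is bounded. Its optimal value is $f^*$, with $f^*=+\infty$ if it is infeasible.

Tuy's algorithm [2] approximates $D$ by a decreasing sequence of polytopes, and spends part of its cuts on the convex problem obtained by dropping $g$. Toan [1] proposed to save this work by cutting only at points with $g\le0$. He proved finiteness and reported good results on twelve problems. We call methods with this feature *exterior*, and ask how far they can be improved by choosing the points better.

Convergence conditions for outer approximation of (1) are studied in [3]. Quantitative bounds come from approximating a whole convex body, which takes $\Theta(\varepsilon^{-(n-1)/2})$ halfspaces in the worst case [4, 5]. Bounds of this type for DC programs are given in [6, 7]. In particular, Pirani [7] bounds the number of cuts of a smooth function by $O(\varepsilon^{-r/2})$, where $r$ is the dimension spanned by its Hessian ranges. That paper notes that its matching bound for uniform approximation gives no lower bound for an optimization run.

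These bounds do not depend on the number $m$ of cuts that the problem really needs. Clarkson [8] comes within a logarithmic factor of the optimum for nested polytopes, but his method works on explicitly given polyhedral data.

For fixed $n\ge3$, under the Lipschitz, Slater and boundedness assumption (2) below, we show that the worst-case order for the best deterministic exterior method is

$$m^{1/(n-1)}\,\varepsilon^{-(n-2)/2},\qquad 1\le m\le\varepsilon^{-(n-1)/2}.$$

This improves the classical order whenever $m=o(\varepsilon^{-(n-1)/2})$, but it is a power of $1/\varepsilon$ even for $m=1$. To our knowledge both the upper and the lower bound are new. We count cuts, not vertices or arithmetic operations, and we do not treat $n=2$.

Section 2 describes Toan's algorithm and the class of exterior methods. Section 3 gives an optimal rule and the upper bound. Section 4 constructs the worst-case problems.

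## 2. TOAN'S OUTER-APPROXIMATION ALGORITHM

Let $n\ge3$ and $0<\varepsilon\le1/32$, and let $P_1\supset D$ be a polytope. We assume that, for some point $o$,

$$|c|=1,\qquad h\text{ is }L\text{-Lipschitz},\qquad h(o)\le-1,\qquad P_1\subset\{x:|x-o|\le R\}. \tag{2}$$

**Definition.** An *exterior method* starts with $P=P_1$ and $\gamma=\max_{P_1}\langle c,x\rangle+\varepsilon$, and repeats the following step. Put

$$\Omega=\{x\in P:\ g(x)\le0,\ \langle c,x\rangle\le\gamma-\varepsilon\}.$$

If $\Omega=\emptyset$, stop. Otherwise select $u\in\Omega$ and obtain $h(u)$ and some $p\in\partial h(u)$.

a. If $h(u)\le\varepsilon$, record $u$ and put $\gamma=\langle c,u\rangle$.

b. If $h(u)>\varepsilon$, make a *cut*: intersect $P$ with $\{x:h(u)+\langle p,x-u\rangle\le0\}$.

The method is *deterministic* if $u$ is a function of $c,g,P_1,\varepsilon$ and the values and subgradients already obtained. This function may be arbitrarily hard to compute.

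**ALGORITHM 1** (Toan's rule; Algorithm 2 of [1]). Let $w$ minimize $\langle c,x\rangle$ on $P$, and let $\bar x$ minimize $g$ on $P\cap\{\langle c,x\rangle\le\gamma-\varepsilon\}$. If $g(w)\le0$, select $u=w$. Otherwise select $u\in[w,\bar x]$ with $g(u)=0$.

**Theorem 1** ([1]). *Algorithm 1 is finite. If it records no point, then (1) is infeasible. Otherwise its last recorded point satisfies $h\le\varepsilon$, $g\le0$ and $\langle c,x\rangle\le f^*+\varepsilon$.*

**Definition.** The *certificate size* $m^*$ is the least number of affine inequalities, valid on $D$, such that every $x\in P_1$ with $g(x)\le0$ and $\langle c,x\rangle\le f^*-\varepsilon$ violates one of them.

**Remark.**

- The number $m^*$ is finite by compactness. By the Slater condition, each valid inequality follows from a linearization of $h$ at a boundary point of $D$. So $m^*$ is the least number of freely placed linearizations that pass the stopping test with $\gamma=f^*$.
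- Tuy's original algorithm is not exterior, since it also cuts at points with $g>0$.

## 3. AN OPTIMAL EXTERIOR ALGORITHM

We replace Toan's rule by the classical choice of an optimal solution of the current relaxation. Such a solution can be found on an edge of $P$ [9].

**ALGORITHM 2** (lowest-point rule). Select $u\in\arg\min\{\langle c,x\rangle:x\in\Omega\}$.

**Theorem 2.** *Let $n\ge3$ and assume (2). There is a constant $C=C(n,L,R)$ such that every exterior method makes at most $C\varepsilon^{-(n-1)/2}$ cuts, of which at most*

$$C\,(m^*+1)^{1/(n-1)}\,\varepsilon^{-(n-2)/2} \tag{3}$$

*are made at points with $\langle c,u\rangle\le f^*$. For Algorithm 2, (3) bounds the total number of cuts.*

The proof needs four lemmas. Let $K\subset\mathbb R^r$ be a convex body, $r\ge2$. The *depth* of $x\in\operatorname{int}K$ is its distance to $\partial K$. Its *Macbeath region* is $x+M(x)$, where

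$$M(x)=(K-x)\cap(x-K).$$

For $0<\lambda<1$, a finite set $X\subset\operatorname{int}K$ is *$\lambda$-sparse* if the sets $x+\lambda M(x)$, $x\in X$, are pairwise disjoint.

We use two standard facts. First, the points of $K$ within distance $\tau$ of $\partial K$ have volume at most $\tau\cdot\operatorname{area}(\partial K)$. Second (cf. [10]), if $x'\in\operatorname{int}K$ and $x'=x+\mu y$ with $y\in M(x)$ and $\mu\ge0$, then

$$M(x')\subset(1+\mu)M(x),\qquad\text{and}\qquad(1-\mu)M(x)\subset M(x')\ \text{ if }\mu<1. \tag{4}$$

These inclusions follow from the identities

$$x\pm\frac z{1+\mu}=\frac{(x'\pm z)+\mu(x-y)}{1+\mu},\qquad x'\pm(1-\mu)z=\mu(x+y)+(1-\mu)(x\pm z).$$

Lemmas 1 and 2 are variants of known results: the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [11, Theorem 4.2], and the cap covering estimate of Bárány and Larman [12]. We prove the forms that we need. Their constants depend only on $r$ and $\lambda$.

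**Lemma 1.** *If $X$ is $\lambda$-sparse and its points have depth at least $\tau$, then*

$$\sum_{x\in X}\frac1{\operatorname{vol}M(x)}\le C\tau^{-r}.$$

**Proof.** The polar body $S_x=(K-x)^\circ$ lies in the ball of radius $1/\tau$ about $0$. By John's theorem, $s_x+E_x\subset S_x\subset s_x+rE_x$ for a point $s_x$ and an ellipsoid $E_x$ centred at $0$. Since $0\in S_x$, we have $S_x\subset2rE_x$, and hence

$$E_x^\circ\subset2rM(x). \tag{5}$$

In particular, $1/\operatorname{vol}M(x)\le C\operatorname{vol}E_x$. It therefore suffices to show that each point $p$ lies in a bounded number of the sets $s_x+\frac12E_x$.

Suppose that $p$ lies in the sets belonging to $x$ and $x'$. Write $\|z\|_x=\max_{e\in E_x}\langle e,z\rangle$. From $p+\frac12E_x\subset S_x$ we get

$$\langle p,x'-x\rangle+\tfrac12\|x'-x\|_x\le1.$$

Adding the same inequality with $x$ and $x'$ exchanged gives $\|x'-x\|_x+\|x'-x\|_{x'}\le4$. By (5), $x'-x$ lies in both $8rM(x)$ and $8rM(x')$. By (4), $M(x)\subset(1+8r)M(x')$.

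Now fix $x$ and let $x'$ vary. The sets $x'+\frac\lambda{1+8r}M(x)$ are disjoint and lie in $x+(8r+1)M(x)$. Comparing volumes bounds their number. ∎

**Lemma 2.** *Let $X$ be $\lambda$-sparse.*

*a. For $v>0$, at most $C(\operatorname{vol}K/v)^{(r-1)/(r+1)}$ points of $X$ have $\operatorname{vol}M(x)\ge v$.*

*b. If all points of $X$ have depth at least $\tau$, then $|X|\le C(1+\operatorname{vol}K)\,\tau^{-(r-1)/2}$.*

**Proof.** Part a is affinely invariant, so let $K$ lie between concentric balls of radii $1$ and $r$. Consider the points with $v\le\operatorname{vol}M(x)<2v$, and put $\sigma=v^{2/(r+1)}$.

By Lemma 1, at most $Cv\sigma^{-r}$ of them have depth at least $\sigma$. Each remaining point is within $\sigma$ of a supporting hyperplane. By symmetry its Macbeath region is within $2\sigma$ of that hyperplane, and so of $\partial K$. Comparing volumes, there are at most $C\sigma/v$ such points. Both bounds equal $Cv^{-(r-1)/(r+1)}$. Summing over $v,2v,4v,\dots$ proves a.

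For b, put $v=\tau^{(r+1)/2}$. Count the points with $\operatorname{vol}M(x)<v$ by Lemma 1, and the others by part a. ∎

A *cap of width $\omega$* is the set of points of $K$ within distance $\omega$ of a given supporting hyperplane. In the next two lemmas, $n\ge3$, the body $K\subset\mathbb R^n$ has diameter at most $\Delta$, and $X$ is a $\frac17$-sparse set of points of depth at least $\tau$. Constants depend on $n$, $\Delta$ and $\kappa$.

**Lemma 3.** *a. A slab of width $\kappa\tau$ contains at most $C\tau^{-(n-2)/2}$ points of $X$.*

*b. A cap $Q$ of width $\kappa\tau$ contains at most $C(\operatorname{vol}Q/v)^{(n-2)/n}$ points of $X$ with $\operatorname{vol}M(x)\ge v$.*

**Proof.** In case b, take the slab that defines $Q$. Choose a bounded number of hyperplanes in the slab so that each point of the slab is within $\tau/14$ of one of them. It suffices to count the points $x$ within $\tau/14$ of a single hyperplane $H$.

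Let $x'$ be the projection of $x$ on $H$. Then $x'\in x+\frac1{14}M(x)$, and (4) gives

$$x'+\tfrac1{15}M(x')\subset x+\tfrac17M(x),\qquad \tfrac{13}{14}M(x)\subset M(x').$$

The Macbeath region of $x'$ in the $(n-1)$-dimensional body $K\cap H$ is $(x'+M(x'))\cap H$. So the points $x'$ are distinct, $\frac1{15}$-sparse in $K\cap H$, and of depth at least $\tau/2$. Lemma 2b with $r=n-1$ proves a.

In case b, $M(x')$ has width at most $2\kappa\tau$ perpendicular to $H$. By Brunn's theorem, its central section is the largest one parallel to $H$. This section therefore has $(n-1)$-volume at least $v/(C\tau)$. Also, $Q$ contains a cone with base $K\cap H$ and apex on the supporting hyperplane, of height at least $\tau/2$. Thus $\operatorname{vol}_{n-1}(K\cap H)\le2n\operatorname{vol}Q/\tau$. Lemma 2a with $r=n-1$ proves b. ∎

Applying Lemma 3a to $m$ caps separately would cost a factor $m$. The main step is to reduce this factor to $m^{1/(n-1)}$.

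**Lemma 4.** *If $X$ is covered by $m\ge1$ caps of width $\kappa\tau$, then $|X|\le Cm^{1/(n-1)}\tau^{-(n-2)/2}$.*

**Proof.** Write the caps as $Q_i=\{x\in K:\xi_i(x)\le\kappa\tau\}$, where the affine function $\xi_i$ is the distance, on $K$, to a supporting hyperplane. Take John ellipsoids $z_i+E_i\subset Q_i\subset z_i+nE_i$. Let $J$ be a maximal set of indices for which the sets $z_j+\frac12E_j$ are disjoint. These sets lie within $\kappa\tau$ of $\partial K$, so

$$\sum_{j\in J}\operatorname{vol}Q_j\le C\tau.$$

For each $i$ there are $j\in J$ and a point $y$ common to $z_i+\frac12E_i$ and $z_j+\frac12E_j$. We have $\xi_j(y)\le\kappa\tau$, and $\xi_j\ge0$ on $y+\frac12E_i\subset K$. So the linear part of $\xi_j$ has absolute value at most $2\kappa\tau$ on $E_i$. Since $Q_i\subset y+(n+\frac12)E_i$, it follows that

$$Q_i\subset Q_j':=\{x\in K:\xi_j(x)\le(2n+2)\kappa\tau\}.$$

Shrinking $Q_j'$ towards a point of $K$ where $\xi_j=0$ shows that $\operatorname{vol}Q_j'\le(2n+2)^n\operatorname{vol}Q_j$. Thus $X$ is covered by at most $m$ caps $Q_j'$ of total volume at most $C\tau$.

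Count the points with $\operatorname{vol}M(x)<v$ by Lemma 1, and the others by Lemma 3b. Hölder's inequality gives

$$|X|\le Cv\tau^{-n}+C\sum_{j\in J}\Big(\frac{\operatorname{vol}Q_j'}v\Big)^{\frac{n-2}n}\le Cv\tau^{-n}+Cm^{2/n}\Big(\frac\tau v\Big)^{\frac{n-2}n}.$$

For $v=m^{1/(n-1)}\tau^{(n+2)/2}$, both terms have the stated order. ∎

**Proof of Theorem 2.** Take $o=0$. For $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$, let $X_t$ be the set of points with $t<h(u)\le2t$ at which a cut is made during a given finite part of the run. Only values $t<LR$ matter.

Put $K=\{h\le4t\}$ and $\tau=2t/L$. The points of $X_t$ have depth at least $\tau$ in $K$. Convexity and $h(0)\le-1$ give

$$D\subset K\subset(1+4t)D. \tag{6}$$

So the diameter of $K$ is bounded in terms of $L$ and $R$.

We claim that $X_t$ is $\frac17$-sparse. Let $u\in X_t$ have subgradient $p$, and let $u'\in X_t$ be a later point. For $z\in M(u)$ we have $h(u)-\langle p,z\rangle\le h(u-z)\le4t$, so $\langle p,z\rangle>-3t$. Hence the cut at $u$ removes all of $u+\frac13M(u)$, and $u'$ is not in this set.

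If $u+\frac17M(u)$ and $u'+\frac17M(u')$ had a common point $x$, then (4) would give $\frac67M(u')\subset M(x)\subset\frac87M(u)$. It would follow that

$$u'-u\in\tfrac17\big(1+\tfrac43\big)M(u)=\tfrac13M(u).$$

This contradiction proves the claim. Lemma 2b now gives $|X_t|\le Ct^{-(n-1)/2}$.

The points of $X_t$ with $f^*-\varepsilon<\langle c,u\rangle\le f^*$ lie in a slab of width $\varepsilon\le L\tau/2$. By Lemma 3a there are at most $Ct^{-(n-2)/2}$ of them.

Each point of $X_t$ with $\langle c,u\rangle\le f^*-\varepsilon$ violates one of the $m^*$ certificate inequalities. If $e$ is the unit outer normal of that inequality, then (6) gives

$$\langle e,u\rangle>\max_D\langle e,x\rangle\ge\max_K\langle e,x\rangle-4tR.$$

So these points are covered by $m^*$ caps of width $2LR\tau$. By Lemma 4 there are at most $C(m^*)^{1/(n-1)}t^{-(n-2)/2}$ of them. Since $n\ge3$, the sums over $t$ are convergent geometric series, and both bounds follow.

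Finally, consider Algorithm 2. Until it records a point, $\Omega$ contains every feasible point, so $\langle c,u\rangle\le f^*$. Once it records a point, $\Omega$ is empty. ∎

## 4. WORST-CASE PROBLEMS

**Theorem 3.** *For each $n\ge3$ there are constants $L,R,c_n>0$ with the following property. Let $0<\varepsilon\le1/32$, let $m$ be an integer with $1\le m\le\varepsilon^{-(n-1)/2}$, and put*

$$N=c_n\,m^{1/(n-1)}\,\varepsilon^{-(n-2)/2}.$$

*a. For every deterministic exterior method there is a feasible problem satisfying (2), with $m^*\le m$ and $P_1$ a box, on which the method makes at least $N$ cuts.*

*b. There is a feasible problem satisfying (2), with $m^*\le m$ and $P_1$ having at most $m+2n$ facets, on which every run of every exterior method makes at least $N$ cuts.*

*In both cases $h$ is differentiable at all points where cuts are made.*

We give the surface $g=0$ about $m$ almost flat pieces. The first cut near the middle of a piece removes a disc, and later cuts must work around its rim. Cuts around a rim also occur in the well-known bad example for Kelley's method [13, §3.3.2], where they result from an unfavourable choice among minimizers. Here they must be forced for every rule and on all pieces at once. For part a we use a resisting oracle in the sense of [14].

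Throughout this section, $d=n-1$, $x=(y,s)\in\mathbb R^d\times\mathbb R$ and $Y=[-1,1]^d$. A convex quadratic in $y$ that occurs as a term of $h$ is understood as the supremum of its tangents at points of $2Y$. This changes nothing near $P_1$ and makes $h$ globally Lipschitz.

**Proof.** *Step 1: the fixed data.* Put

$$k=\big\lfloor\min\{m^{1/d},(32\varepsilon)^{-1/2}\}\big\rfloor,\qquad\rho=\frac1{4k},\qquad\eta=\frac{2\varepsilon}{\rho^2}.$$

Then $k^d\le m$, $k\ge m^{1/d}/12$ and $\eta\le1$. Divide $Y$ into $k^d$ cubical cells of side $8\rho$, and let $A$ be the set of their centres. For $a\in A$ define

$$q(y)=(1+\eta)|y|^2,\qquad F_a(y)=q(y)-|y-a|^2,\qquad F=\max_{a\in A}F_a.$$

The function $F$ is convex, equals $F_a$ on the cell of $a$, and satisfies $-d\le F\le q\le2d$ on $Y$. Let

$$P_1=Y\times[-d,300d],\qquad\langle c,x\rangle=s,\qquad g=\min\{s-F(y),\ 200d-s\}.$$

A point of $P_1$ with $g\le0$ is either *low*, meaning $s\le F(y)$, or *high*, meaning $s\ge200d$.

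The function $\psi_a(y)=F_a(y)-\eta|y-a|^2$ is affine. Put

$$H_a(y,s)=\frac{\psi_a(y)-s}{64d}+\frac{7\varepsilon}4,\qquad\beta(y,s)=\max\{\|y\|_\infty-1,\ -d-s,\ s-300d\}.$$

On the cell of $a$ we have $\eta|y-a|^2\le32d\varepsilon$. So at every low point

$$\tfrac54\varepsilon\le\max_aH_a(y,s)<F(y)+2\varepsilon-s. \tag{7}$$

The inequalities $H_a\le0$ will be the certificate.

*Step 2: the answers.* At a high point we answer with the value and a subgradient of $\beta$. At the $j$-th low point $(y_j,s_j)$ we answer with the value and gradient of $\varphi_j(y)-s$, for an affine function $\varphi_j$ chosen as follows.

Let $Z_a=\{y:|y-a|^2<5\rho^2\}$. Initially no centre is marked.

- If $y_j\in Z_a$ and $a$ is unmarked, mark $a$ and put $b_a=y_j$. Give the *marking answer*
$$\varphi_j(y)=F_a(y)+2\varepsilon-\eta|y-b_a|^2.$$
- Otherwise give an *ordinary answer*: $\varphi_j$ is the tangent at $y_j$ of a function that is largest at $y_j$ among
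$$f_\circ(y)=q(y)+2\varepsilon-4\rho^2,\qquad f_a(y)=F_a(y)+2\varepsilon+\frac{|y-b_a|^2-\rho^2}{20}\quad(a\text{ marked}).$$

The functions $f_\circ$ and $f_a$ are strictly convex. For $y\notin Z_a$ we have $|y-b_a|\le2|y-a|$, and so

$$f_a(y)\le q(y)+2\varepsilon-\tfrac45|y-a|^2\le f_\circ(y)\qquad(y\notin Z_a). \tag{8}$$

The ball $|y-b_a|<\rho$ lies in the cell of $a$. The marking answer exceeds $F$ on this ball and nowhere else. Hence every later low point selected by the method has

$$|y_j-b_a|\ge\rho. \tag{9}$$

It follows that, for every $j$,

$$\varphi_j(y_j)\ge F(y_j)+2\varepsilon. \tag{10}$$

Indeed, a marking answer gives equality. For an ordinary answer, use $f_a$ and (9) if $y_j\in Z_a$, and use $f_\circ$ if $y_j$ lies in no $Z_a$. Thus each selected low point produces a cut, namely $s\ge\varphi_j(y)$.

*Step 3: the answers are consistent.* We show that

$$\varphi_i(y_j)<\varphi_j(y_j)\qquad(i\ne j). \tag{11}$$

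If $i<j$, then $\varphi_i(y_j)\le s_j\le F(y_j)$, and (10) applies. This also shows that the $y_j$ are distinct. Now let $i>j$. There are three cases.

- *Answer $i$ is marking.* Then $\varphi_i(y_j)<F(y_j)+2\varepsilon$, and (10) applies.
- *Both answers are ordinary.* Let $\varphi_i$ be a tangent of $f$. By strict convexity, $\varphi_i(y_j)<f(y_j)$. If $f$ was available at time $j$, then $f(y_j)\le\varphi_j(y_j)$. Otherwise $f=f_a$ with $a$ unmarked at time $j$. Then $y_j\notin Z_a$, and (8) gives the same inequality.
- *Answer $i$ is ordinary and answer $j$ marks $a$.* We need $\varphi_i(b_a)<F(b_a)+2\varepsilon$. For a tangent of $f_a$, this follows from $f_a(b_a)<F(b_a)+2\varepsilon$. For a tangent of $f_\circ$, (9) gives
$$\varphi_i(b_a)\le f_\circ(b_a)-\rho^2=q(b_a)+2\varepsilon-5\rho^2<F(b_a)+2\varepsilon.$$
For a tangent of $f_{a'}$ with $a'\ne a$, the bound $\varphi_i(b_a)\le q(b_a)+2\varepsilon-5\rho^2$ follows from (8) and $|b_a-a'|\ge4\rho$.

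For any finite initial part of the run, define

$$h(y,s)=\max\Big\{\beta(y,s),\ \max_aH_a(y,s),\ \max_j\big(\varphi_j(y)-s\big)\Big\}.$$

By (7), (10), (11) and $\beta\le0$ on $P_1$, the only active term at $(y_j,s_j)$ is $\varphi_j-s$. Also $\varphi_j\le q+2\varepsilon+\rho^2\le2d+1$ on $Y$. So at points of $P_1$ with $s\ge100d$, all terms other than $\beta$ are less than $-1$, while $\beta\ge-1$. Therefore every answer given is correct for $h$.

We have $D\subset P_1$, and (2) holds with $o=(0,100d)$ and with $L,R$ depending only on $n$. Theorem 2 bounds the number of cuts, and each recorded point lowers $\gamma$ by at least $\varepsilon$. So the run is finite, and we take the $h$ that belongs to the whole run.

By (7), the feasible points are exactly the high points. Thus $f^*=200d$ and $m^*\le|A|\le m$.

*Step 4: counting the cuts.* Since $\gamma\ge200d$ throughout, the method cannot stop until it has removed every point $(y,F(y))$, $y\in Y$.

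Fix $a$ and let $|y-a|^2\le3\rho^2$. Then $f_\circ(y)-F(y)\le2\varepsilon-\rho^2\le0$. By (8), also $f_{a'}(y)\le F(y)$ for marked $a'\ne a$. The marking cut of such an $a'$ removes low points only over its own cell. So $(y,F(y))$ can be removed only by the marking cut of $a$ or by a tangent of $f_a$. In particular, $a$ gets marked.

Consider

$$\Gamma_a=\{y:\ |y-b_a|=\rho,\ |y-a|^2\le3\rho^2\}.$$

The sphere $|y-b_a|=\rho$ has a point within $(\sqrt5-1)\rho$ of $a$. Since $\sqrt5-1+0.4<\sqrt3$, the set $\Gamma_a$ contains all points of the sphere within $0.4\rho$ of that point. So its $(d-1)$-dimensional measure is at least $\rho^{d-1}/C$, where $C=C(n)$.

The marking cut removes no point $(y,F(y))$ with $y\in\Gamma_a$. The tangent of $f_a$ at $y_j$ takes, at $y\in\Gamma_a$, the value

$$F(y)+2\varepsilon-\big(\eta+\tfrac1{20}\big)|y-y_j|^2.$$

It removes $(y,F(y))$ only if $|y-y_j|^2<40\varepsilon$. Such points form a part of the sphere of measure at most $C\varepsilon^{(d-1)/2}$. Summing over the $k^d$ centres, the number of cuts is at least a constant times

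$$k^d\,(\rho/\sqrt\varepsilon)^{d-1}=4^{1-d}\,k\,\varepsilon^{-(n-2)/2}.$$

Since $k\ge m^{1/(n-1)}/12$, this proves a.

*Step 5: part b.* Keep $c$ and $g$. Add to $P_1$ the $k^d$ inequalities $s\ge\psi_a(y)+2\varepsilon$, and take

$$h=\max\Big\{\beta,\ \max_aH_a,\ q(y)+2\varepsilon-\rho^2-s\Big\}.$$

The added inequalities follow from $H_a\le0$, so $D$ lies in the new polytope. As before, (2) holds, $f^*=200d$, $m^*\le m$, and only high points can be recorded.

Every low point of the new polytope has $\operatorname{dist}(y,A)\ge\rho$. There the last term of $h$ is at least $F(y)+2\varepsilon-s$, so by (7) it is the only active term.

All points $(y,F(y))$ with $|y-a|=\rho$ lie in the new polytope and must be removed. A cut at $(y_j,s_j)$ removes such a point only if $|y-y_j|^2<2\varepsilon\le\rho^2$. Each cut therefore meets at most one of the $k^d$ spheres, in a set of measure at most $C\varepsilon^{(d-1)/2}$. The count of Step 4 applies. ∎

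**Remark.** The loss in Theorem 3 comes from the restriction to exterior methods. In both families, the low points are covered by the $k^d$ polytopes

$$\{(y,s)\in P_1:\ y\text{ in the cell of }a,\ s\le\psi_a(y)+32d\varepsilon\}.$$

These do not depend on $h$, and $h\ge5\varepsilon/4$ on each. A method that may evaluate $h$ anywhere can verify $h>\varepsilon$ on all of them with $O(m\log(1/\varepsilon))$ evaluations, by the centre-of-gravity method [14].

Toan's rule does not attain (3), because it can cut above the optimal value.

**Theorem 4.** *For $n\ge3$ and $0<\varepsilon\le1/32$ there is a feasible problem with $m^*=0$, satisfying (2) with $L,R$ depending only on $n$, on which Algorithm 2 makes no cut and Algorithm 1 makes at least $c_n'\varepsilon^{-(n-1)/2}$ cuts. Here $c_n'>0$ depends only on $n$.*

**Proof.** Put $S=d+4$, $P_1=Y\times[-1,S]$ and $\langle c,x\rangle=(y^{(1)}-s)/\sqrt2$, where $y^{(1)}$ is the first coordinate of $y$. Let $g=\min\{g_1,g_2\}$, where

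$$g_1=s-|y|^2,\qquad g_2=S+1-\varepsilon-s-y^{(1)},$$

and let

$$h=\max\{\|y\|_\infty-1,\ -1-s,\ s-S,\ |y|^2+2\varepsilon-s\}.$$

Then (2) holds with $o=(0,2)$. The minimizers of the objective on $P_1\cap\{g\le0\}$ have $y^{(1)}=1-\varepsilon$ and $s=S$, and they lie in $D$. So $m^*=0$, and Algorithm 2 makes no cut.

In Algorithm 1, the point $w$ always has $y^{(1)}=-1$ and $s=S$, because these points minimize the objective on $P_1$ and lie in $D$. Thus $g_1(w)>0$ and $g_2(w)>0$.

Suppose that no point has been recorded and that $P$ still contains a point $(y,|y|^2-2\varepsilon)$. Then $g(\bar x)\le-2\varepsilon$. Since $g_2\ge-\varepsilon$ on $P_1$, we get $g_1(\bar x)<0$. So the last coordinate of $\bar x$ is at most $d$, and $g_2(\bar x)>0$. Hence $g_2>0$ on $[w,\bar x]$, and the selected point has the form $u=(y',|y'|^2)$.

Here $h(u)=2\varepsilon$, so the algorithm makes the cut

$$s\ge|y|^2+2\varepsilon-|y-y'|^2.$$

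This cut removes $(y,|y|^2-2\varepsilon)$ only if $|y-y'|<2\sqrt\varepsilon$. The cuts therefore continue at least until these balls cover $Y$, which takes at least $c_n'\varepsilon^{-d/2}$ of them. ∎

The table collects the worst-case numbers of cuts over problems with $m^*\le m$. It holds for fixed $n\ge3$, for fixed and sufficiently large $L,R$ in (2), and for $1\le m\le\varepsilon^{-(n-1)/2}$. The worst-case problems depend on $\varepsilon$.

| Method | Number of cuts | Theorems |
|---|---|---|
| Algorithm 1 (Toan's rule) | $\Theta(\varepsilon^{-(n-1)/2})$ | 2 and 4 |
| Algorithm 2 (lowest-point rule) | $\Theta(m^{1/(n-1)}\varepsilon^{-(n-2)/2})$ | 2 and 3 |
| Any exterior method | $\Omega(m^{1/(n-1)}\varepsilon^{-(n-2)/2})$ | 3 |
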